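# A Kraft Inequality for Boundedly Rational Humans: Limits of Assistance, Optimal Designs, and Consequences for Empowerment

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can an AI system do for a human whose choices are noisy? We answer this for a Boltzmann-rational human with parameter $\beta$, optimizing over all finite interaction protocols. Attaining a goal with probability $v$ has a code length $\ell(v)=\int_v^1 e^{\beta u}\,du/u$. Mutually exclusive goals can be served with probabilities $v_1,\dots,v_N$ only if $\sum_i e^{-\ell(v_i)}\le1$, and they can be whenever this sum is at most $3/10$. Human power in the sense of Heitzig and Potham therefore has a ceiling that does not depend on the length of the interaction. We determine it to within one nat, and we determine exactly how much any assistant can learn about the human's goal. For a binary decision, no confirmation procedure beats asking once. Protocols that nearly maximize power contain exponentially many (in $\beta$) decisions at which one slip is almost fatal, and the human attains her goal with probability only $O(1/\beta)$. For this model of behavior, maximizing human power thus ensures neither usefulness nor caution.

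## 1 Introduction

An AI system that serves people must cope with their mistakes. Heitzig and Potham [2026] propose an objective that accounts for them. It aggregates, over possible goals, the probability that a boundedly rational human would attain each goal if she pursued it. Their working hypothesis is that such a goal-agnostic objective makes a system both safe and useful. In particular, they expect it to offer a manageable range of options, ask for confirmation, and hesitate before irreversible steps.

These expectations rest on examples in which the system chooses one number, such as the size of a menu. A capable system would choose the whole interaction. It could repeat questions, offer undo buttons, use error-correcting codes, or randomize. To test the hypothesis, we need to know what the best of all these protocols achieves and what it looks like.

**Related work** Boltzmann rationality is a standard model in reward inference [Ramachandran and Amir, 2007]. The version in which the human anticipates her own later errors is the logit agent quantal response model [McKelvey and Palfrey, 1998], which Heitzig and Potham [2025, Eqs. (1)–(3)] use for deliberate behavior. Their Proposition 7 [2026] finds the best single menu for such a human.

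Assistance games [Hadfield-Menell et al., 2016] let the system learn the goal. Empowerment [Klyubin et al., 2005] avoids this, and Myers et al. [2024] relate it to average reward. Ruiz-Serra et al. [2026] bound the information revealed about a goal from below by a function of power and from above by empowerment. Their upper bound can grow linearly with the horizon.

The arrangement of a decision tree is known to matter for noisy decision makers [Besedeš et al., 2012; Fudenberg and Strzalecki, 2015; Ke, 2019], and Feng et al. [2022] design signals for a logit receiver. The ideas that low stakes produce careless choices [Harrison, 1989] and that safeguards can be offset by reduced care [Peltzman, 1975] are old. We know of no earlier sharp bound over all protocols. Our upper bounds use the special-function method for martingale inequalities [Burkholder, 1984]. The variance argument in Propositions 6 and 7 is related to bounds on pivotal players [Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000].

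**Contribution** First, we characterize the goal-attainment probabilities that an assistant can offer, up to a constant factor in an analogue of the inequality of Kraft [1949]. This limit holds whatever the assistant's objective is.

Second, we derive the ceilings on human power and on goal information. Both are asymptotic to $e^\beta/\beta$ nats, whereas a single menu gives about $\beta$ nats of power.

Third, we show that approaching the power ceiling forces unreliable and unforgiving protocols. Among binary choice rules, we also identify exactly those that escape such limits.

Section 2 gives the bounds, Section 3 their behavioral consequences, and Section 4 their scope. Proofs are in the appendix.

## 2 Bounding and Maximizing What a Human Can Attain

**Framework** A ***design*** is a finite rooted tree with chance nodes, decision nodes of the human, and leaves. It describes a game form after the robot has committed to a policy. Moves of the robot, the environment and other people are chance nodes. Since nodes are histories, the robot may learn from the human's actions and react in any way. Partial observability with perfect recall is covered by taking her own histories as nodes and drawing the hidden outcome last.

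A ***goal*** $g$ is a set of leaves. A finite family of goals is ***exclusive*** if its members are disjoint. When pursuing $g$, the human uses a policy $\pi^g$. Her ***capability*** $C^g(s)$ is the resulting probability of ending in $g$ from node $s$, and $C^g$ is its value at the root. The value $Q(a)$ of an action is the capability at the child it leads to.

Discounting by $\gamma\in(0,1]$ is a special case. In a ***$\gamma$-design***, every action is followed by a chance node that ends the play with probability $1-\gamma$ before anything further is attained. All upper bounds thus hold for every $\gamma$. The matching constructions use $\gamma=1$, and their capabilities are continuous as $\gamma\to1$.

**Human behavior** Fix $\beta>0$ and a goal-independent ***default policy*** $\pi^0$ with full support. The human is ***$\beta$-sensitive*** if the following hold for every goal and decision node, whenever $Q(a)\ge Q(a')$.

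**(B1)** Responsiveness: $\dfrac{\pi^g(a)}{\pi^g(a')}\ge\dfrac{\pi^0(a)}{\pi^0(a')}$.

**(B2)** Bounded Sensitivity: $\dfrac{\pi^g(a)}{\pi^g(a')}\le e^{\beta(Q(a)-Q(a'))}\dfrac{\pi^0(a)}{\pi^0(a')}$.

The ***Boltzmann human***, with $\pi^g(a)\propto e^{\beta Q(a)}$ and uniform $\pi^0$, meets (B2) with equality. The conditions also allow rationality parameters that vary with node and goal, up to $\beta$. Unless stated otherwise, upper bounds concern all $\beta$-sensitive humans and constructions concern the Boltzmann human. We write $D^g$ for the probability of $g$ under $\pi^0$.

**Task** We seek the feasible profiles $(C^g)_g$, and the designs that maximize Heitzig and Potham's ***individual power***, here measured in nats:
$$I=\ln\sum_g (C^g)^\zeta .$$
Goals with $C^g=0$ are dropped. We assume $1\le\zeta<e^\beta$ unless stated otherwise. Table 1 collects the quantities in the answer.

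| Quantity | Definition |
|---|---|
| Code length | $\ell(v)=\int_v^1 e^{\beta u}\,du/u$ |
| Power at reliability $v$ | $J(v)=\ell(v)+\zeta\ln v=\int_v^1(e^{\beta u}-\zeta)\,du/u$ |
| Power ceiling | $J^*=J\big(\frac{\ln\zeta}{\beta}\big)=\int_{\ln\zeta}^{\beta}(e^x-\zeta)\,dx/x$ |
| Information at reliability $v$ | $K(v)=v\int_v^1\chi(u)\,du/u^2$, where $\chi(x)=e^{\beta x}-1-\beta x$ |

*Table 1: The functions that govern assistance to a $\beta$-sensitive human.*

### 2.1 Goal-Attainment Capability

With a fixed noisy channel, redundancy makes errors arbitrarily rare. Here redundancy also lowers the stakes of each choice, which makes that choice noisier. The main theorem quantifies the net effect.

One design will recur. In ***elimination***, $N$ outcomes are on offer, each forming a goal. The human irrevocably strikes out one at a time, and the last is implemented. Let $H_n=\sum_{k=1}^n1/k$.

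**Theorem 1.**

*(a) In every design, $D^g\ge e^{-\ell(C^g)}$ for every goal. Hence exclusive goals satisfy*
$$\sum_g e^{-\ell(C^g)}\le1 .$$

*(b) For each $v\in(0,1]$, the infimum of $D^g$ over designs with $C^g\ge v$ equals $e^{-\ell(v)}$.*

*(c) If $v_1,\dots,v_N\in(0,1]$ and $\sum_ie^{-\ell(v_i)}\le3/10$, some design has exclusive goals with $C^{g_i}\ge v_i$ for all $i$.*

*(d) In every design, the mean capability $v$ of $N$ exclusive goals satisfies $\ell(v)\ge\ln N$. Elimination gives every goal $\ell(C^g)\le H_{N-1}<\ln N+0.58$.*

The bounds involve neither the depth of the tree nor the number of actions.

### 2.2 Individual Power and Goal Revelation

**The ceiling on power** Let $\mu_g=(C^g)^\zeta e^{-I}$ be the share of goal $g$ in the human's power, and let $\bar C=\sum_g\mu_gC^g$. This ***reliability*** favors the more attainable goals, so it is at least the plain mean of the capabilities.

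**Proposition 2.** *For exclusive goals, $I\le J(\bar C)\le J^*$. For every $v\in(0,1]$, elimination with a suitable $N$ has all $C^g\ge v$ and $I>J(v)-1$. Over all designs with exclusive goals,*
$$J^*-\min\{1,\ln\zeta\}\le\sup I\le J^* .$$

So the ceiling is exact for $\zeta=1$, and correct to one bit for Heitzig and Potham's choice $\zeta=2$. For fixed $\zeta$, $J^*\sim e^\beta/\beta$. For overlapping goals the same proof gives $I\le J^*+\ln\sum_gD^g$.

With $\beta=10$ and $\zeta=2$, the best single menu gives 8.6 nats, while $J^*\approx2486$. Most of this gain needs only a short interaction. A sequence of $n$ irrevocable binary choices serves $2^n$ goals with $\ell(C^g)\le n$, by Eq. (2) in the appendix.

**The ceiling on learning** Ruiz-Serra et al. [2026] call the mutual information between the goal and the history *goal revelation*. It bounds what any observer can learn about the goal.

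**Proposition 3.** *The supremum of goal revelation over all designs, goal families and priors is exactly $\max_{v\in[0,1]}K(v)$.*

This is asymptotic to $\beta^2/8$ as $\beta\to0$ and to $e^\beta/\beta$ as $\beta\to\infty$. The upper bound also holds for arbitrary total utilities in $[0,1]$. It therefore limits active reward learning in assistance games, however many queries are made.

## 3 Behavioral Consequences

### 3.1 Analysis of Optimal Designs

**Asking for confirmation** Heitzig and Potham [2026, Proposition 8] show that confirmation helps an $\epsilon$-greedy human choose between two outcomes. For a Boltzmann human, no procedure improves the average success rate.

**Proposition 4.** *In every design, two exclusive goals satisfy*
$$\frac{C^{g_1}+C^{g_2}}2\le\frac{e^\beta}{1+e^\beta}.$$
*Equality holds if the robot asks once and obeys.*

**Choosing how many goals to serve** The function $J$ peaks at $v=(\ln\zeta)/\beta$. A power maximizer therefore keeps trading reliability for variety until the human usually fails.

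**Proposition 5.** *Let the goals be exclusive.*

*(a) If $I\ge J^*-E$, then*
$$\bar C\le\frac{\ln\zeta+2\ln(2+2E)}\beta .$$

*(b) Fix $\gamma\in(0,1]$. If a $\gamma$-design gives the Boltzmann human power within $\epsilon$ of the supremum over $\gamma$-designs, then*
$$\bar C\le\frac{1+\epsilon+\zeta\ln(2/\gamma)}{\gamma\beta}.$$

Thus reliability tends to zero as the human becomes more rational. No single $\zeta$ avoids this for everyone. Humans with $\beta\gg1+\ln\zeta$ rarely succeed. For humans with $\beta\le\ln\zeta$, the bound $I\le J(\bar C)$ still holds and gives $I\le0$, so offering no choice at all is optimal.

The effect survives aggregation over people and time. In nats, Heitzig and Potham's long-term objective is
$$L=-\ln\mathbb E\Big(\sum_{t\ge0}\gamma_r^te^{-\eta P(s_t)}\Big)^\rho,\qquad P(s)=-\ln\sum_he^{-\xi I_h(s)},$$
with $\xi,\eta,\rho>0$ and $\gamma_r\in(0,1)$.

**Corollary 5.1.** *Suppose the robot can commit to any game form for $n$ Boltzmann humans. Each has exclusive goals and correct beliefs about the others' goal-averaged behavior. Let $\gamma$ be 1 or sufficiently close to 1. If $L$ is within $\epsilon$ of its supremum, then every human has $I_h\ge J^*-E$, where*
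$$E=1+\frac{\ln n}{\xi}+\frac1{\eta\xi}\ln\frac1{1-\gamma_r}+\frac{\epsilon}{\rho\eta\xi}.$$
*Since $E$ does not depend on $\beta$, every human has reliability $O(1/\beta)$.*

**Making mistakes irreversible** For $\Delta\in(0,1]$, call a decision node ***$\Delta$-critical*** for $g$ if some action there lowers the capability by more than $\Delta$. At a $0.9$-critical node, one slip takes the chance of success from above 90% to below 10%, with all later opportunities for repair counted. Let $m^g$ be the expected number of such nodes visited when pursuing $g$, conditional on success.

**Proposition 6.** *For exclusive goals in any design,*
$$I\le1+\frac{\chi(\Delta)}{\Delta^2}+\beta\sum_g\mu_gm^g .$$

Fix any $\Delta<1$. A design with even half the maximal power must have $\sum_g\mu_gm^g\ge(\frac12-o(1))e^\beta/\beta^2$ as $\beta\to\infty$. High stakes are what keep a Boltzmann human accurate, so a power maximizer has a reason to remove undo buttons.

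This trade-off binds other assistants too. Any design that serves $N$ exclusive goals with probability at least $1/2$ each has $I\ge\ln(N/2)$ at $\zeta=1$.

### 3.2 Further Models of Human Behavior

**Groups** Suppose several humans share the goal. If they act in turn, all results above apply unchanged. Now allow them also to choose simultaneously and independently at a node, as in a vote. Each satisfies (B1–2) for the expected capability given her own action.

**Proposition 7.** *For exclusive goals, the power of such a group is at most $e^\beta-\beta$, whatever its size.*

**Optimistic humans** Reward inference often assumes $\pi^g(a)\propto e^{\beta Q^*(a)}$, where $Q^*$ is the success probability under flawless future play. Let $C^g$ still be the actual success probability, let $\pi^0$ be uniform, and put $\theta=e^{-\beta}$.

**Proposition 8.** *For this human, $C^g\le(D^g)^\theta$ in every design. The mean capability of $N$ exclusive goals is at most $N^{-\theta}$, and elimination achieves at least $(eN)^{-\theta}$.*

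Power is now unbounded, because $\zeta\theta<1$. But $N\ge e^I$, so the mean capability is at most $e^{-\theta I}$ and again vanishes as power is maximized.

**Other choice rules** Consider designs with binary decisions. Suppose $a$ is chosen over $a'$ with probability $\psi(Q(a)-Q(a'))$, where $\psi:[-1,1]\to(0,1)$ is nondecreasing and $\psi(-d)=1-\psi(d)$. Put
$$\beta_\psi=\sup_{0<d\le1}\frac1d\ln\frac{\psi(d)}{1-\psi(d)} .$$

**Proposition 9.** *If $\beta_\psi<\infty$, the human is $\beta$-sensitive for every positive $\beta\ge\beta_\psi$. If $\beta_\psi=\infty$, any finite number of exclusive goals can be served with capabilities arbitrarily close to 1.*

Logit and probit choice belong to the first class, and $\epsilon$-greedy choice to the second. The $\epsilon$-greedy human responds as strongly to a tiny advantage as to a large one, which is why confirmation works for her.

## 4 Conclusion

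Bounded sensitivity to stakes limits the total control a human can exercise in pursuit of one goal. For Boltzmann humans and a robot free to design the interaction, the resulting optimum contradicts the hypothesis that maximizing human power suffices for useful and cautious assistance.

The loss of reliability has an inexpensive remedy. If only goals with $C^g\ge v$ count, for some $v>(\ln\zeta)/\beta$, Proposition 2 puts the optimum within one nat of $J(v)$. At $\beta=10$ and $\zeta=2$, a floor of $1/2$ retains over 98% of $J^*$. Such a floor gives up Heitzig and Potham's axioms (I2) and (I6). It does not remove the incentive for irreversibility, which requires a separate constraint on stakes.

The results have limits. Proposition 5 and Corollary 5.1 concern near-maximizers that can commit and have very many goals available. They need not describe small environments or very soft maximization. Goal-dependent habits can violate (B1–2). We have not found the best constant in Theorem 1(c), or the exact ceiling for fixed $\gamma<1$. Whether real people satisfy (B2) is an empirical question, but a robot has the incentives described here as soon as it models them as Boltzmann-rational.

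# Technical Appendix

## A Proofs

At a decision node with a fixed goal, $\mathbb E_\pi$ and $\mathbb E_0$ denote averages over actions under $\pi=\pi^g$ and $\pi^0$.

### A.1 Goal-Attainment Capability

**Lemma A.** *At a decision node with capability $v=\mathbb E_\pi Q$, the following hold.*

*(i) There is $c>0$ such that, for every nondecreasing $f$,*
$$c\,\mathbb E_0[f(Q)-f(v)]\ge\mathbb E_\pi\big[e^{\beta(v-Q)}(f(Q)-f(v))\big].$$

*(ii) $\mathrm{KL}(\pi\|\pi^0)\le\mathbb E_\pi\chi(v-Q)$.*

*(iii) $\mathbb E_0[(Q-v)e^{\beta Q}]\ge0$.*

*(iv) $\pi(a)\le e^\beta\pi^0(a)$ for all $a$.*

*Proof.* By (B1–2), $\ln(\pi(a)/\pi^0(a))=\varphi(Q(a))$ for a nondecreasing, $\beta$-Lipschitz function $\varphi$. Extend it to $v$ by linear interpolation. Put $c=e^{\varphi(v)}$ and $r=c\pi^0/\pi$. Then $r(a)$ lies between $1$ and $e^{\beta(v-Q(a))}$.

The left side of (i) equals $\mathbb E_\pi[r(f(Q)-f(v))]$. Comparing terms separately for $Q\ge v$ and $Q<v$ gives (i). For (ii),
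$$\mathrm{KL}(\pi\|\pi^0)=\ln\mathbb E_\pi r-\mathbb E_\pi\ln r\le\mathbb E_\pi[r-1-\ln r],$$
and $r-1-\ln r$ grows as $r$ moves away from 1. For (iii), termwise comparison gives $\mathbb E_0[(Q-v)e^{\beta(Q-v)}]\ge\mathbb E_0[(Q-v)/r]=0$. For (iv), some action has $\varphi(Q)\le0$, and all action values lie in $[0,1]$. ∎

Put $b(v)=e^{-\ell(v)}$, extended continuously by $b(0)=0$.

**Lemma B.** *The function $b$ is increasing and convex. For $v\in(0,1]$ and $q\in[0,1]$,*
$$e^{\beta(v-q)}\big(b(q)-b(v)\big)\ge b'(v)(q-v).\tag{1}$$

*Proof.* We have $b'(v)=b(v)e^{\beta v}/v>0$ and
$$(\ln b')'(v)=\beta+\frac{e^{\beta v}-1}{v}\ge2\beta .$$
This gives convexity. For $q=v+d$ with $d\ge0$, it also gives
$$b(q)-b(v)\ge b'(v)\frac{e^{2\beta d}-1}{2\beta}=b'(v)e^{\beta d}\frac{\sinh\beta d}{\beta}\ge b'(v)e^{\beta d}d,$$
which is (1).

For $q<v$, (1) is equivalent to $b(q)/b(v)\ge G(v)$, where $G(u)=1-(1-q/u)e^{\beta q}$. This is clear if $G(v)\le0$, which includes $q=0$. Otherwise $G$ is positive and decreasing on $[q,v]$, with $G(q)=1$. On this interval,
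$$-\frac{G'(u)}{G(u)}=\frac1u\Big(1-\frac uq\big(1-e^{-\beta q}\big)\Big)^{-1}\ge\frac{e^{\beta u}}u,$$
because $\frac uq(1-e^{-\beta q})\ge1-e^{-\beta u}$ by concavity. Integrating gives $\ln G(v)\le\ell(v)-\ell(q)=\ln(b(q)/b(v))$. ∎

*Proof of Theorem 1.* (a) We show $D^g(s)\ge b(C^g(s))$ by backward induction, where $D^g(s)$ is the default probability of $g$ from $s$. Equality holds at leaves, and Jensen's inequality handles chance nodes. At a decision node with $v=0$ there is nothing to prove. If $v>0$, Lemma A(i) and (1) give
$$c\,\mathbb E_0[b(Q)-b(v)]\ge b'(v)\,\mathbb E_\pi[Q-v]=0 .$$
Hence $D^g(s)\ge\mathbb E_0b(Q)\ge b(v)$. For exclusive goals, $\sum_gD^g\le1$.

The constructions share one estimate. Suppose a node has one action of value $0$ and $k$ actions of value $u>0$. Its capability is $u'=u/(1+e^{-\beta u}/k)$, so
$$\ell(u')-\ell(u)\le e^{\beta u}\ln\frac u{u'}\le\frac1k.\tag{2}$$

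(b) Take $n=\lfloor k\ell(v)\rfloor$ successive decisions with $k+1$ actions each, one of them fatal. The goal is to survive all of them. By (2), $C^g\ge v$. Also $D^g=(1+1/k)^{-n}\to e^{-\ell(v)}$ as $k\to\infty$.

(c) The design follows a fixed schedule of operations on a pool of candidate outcomes. "Admit $i$" adds outcome $i$. "Strike" makes the human remove one candidate. The last candidate is implemented, and $g_i$ is the event that it is $i$.

We build the schedule from its end. Let $k$ be the pool size at the start of the part built so far, and let $U$ be the set of indices not yet scheduled. Begin with $k=1$, $T=0$ and $U=\{1,\dots,N\}$. While $U\neq\emptyset$:

- If some $i\in U$ has $\ell(v_i)<T+1/k$, prepend "admit $i$", delete $i$ from $U$, and decrease $k$ by 1.
- Otherwise prepend "strike" and replace $(k,T)$ by $(k+1,T+1/k)$.

Throughout, $T\le\ell(v_i)$ for all $i\in U$. We claim that also $k\ge1$ and
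$$\sum_{i\in U}b(v_i)\le\big(k-\tfrac12\big)e^{-T-1/2}.\tag{3}$$
Initially this holds because $3/10<e^{-1/2}/2$. A strike preserves (3), since $(k+\frac12)/(k-\frac12)\ge e^{1/k}$. If $k=1$, then (3) gives $b(v_i)<e^{-T-1}$ for all $i\in U$, so no admission occurs. If $k\ge2$, an admitted index has $b(v_i)>e^{-T-1/2}$, so (3) is again preserved.

The procedure terminates, since an endless run of strikes would make $T$ diverge. Fill the initial pool with $k$ dummy outcomes.

By backward induction and (2), at each stage all pool members have the same capability $u$. It depends only on the stage and satisfies $\ell(u)\le T$. So just after its admission, goal $i$ has capability at least $v_i$, whatever happened before. Hence $C^{g_i}\ge v_i$.

(d) By convexity and (a), $Nb(v)\le1$. For elimination, apply (2) with $k=1,\dots,N-1$. ∎

### A.2 Individual Power and Goal Revelation

**Queues of tests** A *test* is a design whose leaves are labeled pass or fail. Suppose a human who wants to pass does so with probability $u$, and the default policy does so with probability $p$. Play $N$ copies in sequence until one is passed, and let $g_i$ be the event that it is copy $i$. If choice probabilities depend only on action values and satisfy (B1), then
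$$C^{g_i}\ge(1-p)^{i-1}u.\tag{4}$$
Indeed, inside copy $i$ the action values are those of the single test. Before it, (B1) gives $\mathbb E_\pi Q\ge\mathbb E_0Q$. By backward induction, the human therefore does at least as well as by following $\pi^0$ until copy $i$.

*Proof of Proposition 2.* Since $\sum_gD^g\le1$, Gibbs' inequality gives
$$I=\sum_g\mu_g\ln\frac{(C^g)^\zeta}{\mu_g}\le\sum_g\mu_g\ln\frac{(C^g)^\zeta}{D^g}.\tag{5}$$
By Theorem 1(a), this is at most $\sum_g\mu_gJ(C^g)$. The derivative
$$J'(v)=\frac{\zeta-1}v-\frac{e^{\beta v}-1}v=\frac{\zeta-e^{\beta v}}v$$
is decreasing. So $J$ is concave with maximum at $(\ln\zeta)/\beta$, and $I\le J(\bar C)\le J^*$.

Take the largest $N$ with $H_{N-1}\le\ell(v)$. Elimination then has all $C^g\ge v$, and $\ln N\ge H_N-1>\ell(v)-1$. Thus $I>J(v)-1$.

Finally, queue the tests from Theorem 1(b). By (4), letting $N\to\infty$ gives
$$\sup e^I\ge\frac{v^\zeta}{1-(1-p)^\zeta}\ge\frac{v^\zeta}{\zeta p}.$$
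Let $p\to b(v)$ and take the supremum over $v$. ∎

*Proof of Proposition 3.* The function $K$ is nonnegative on $[0,1]$ and satisfies $K''(u)=-\chi'(u)/u$. Here $\chi'(u)/u=\beta(e^{\beta u}-1)/u$ is increasing and at least $\beta^2$. We claim that
$$K(v)+K'(v)(q-v)-K(q)=\int_v^q(q-u)\frac{\chi'(u)}u\,du\ge\chi(v-q).$$
For $q\ge v$, the integral is at least $\beta^2(q-v)^2/2\ge\chi(v-q)$. For $q<v$, it is at least $\int_q^v\chi'(u-q)\,du=\chi(v-q)$.

Lemma A(ii) now gives $\mathrm{KL}(\pi\|\pi^0)\le K(v)-\mathbb E_\pi K(Q)$ at decision nodes. At chance nodes, $K$ does not increase in expectation, by concavity. Let $\mathbb P^g$ and $\mathbb P^0$ be the laws of the leaf under $\pi^g$ and $\pi^0$. The chain rule gives $\mathrm{KL}(\mathbb P^g\|\mathbb P^0)\le K(C^g)$. Mutual information is at most the prior average of these divergences. This argument used only that leaf values lie in $[0,1]$.

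For sharpness, take $n$ rounds with $k+1$ actions each. For each action sequence $z$, let $g_z$ be the goal of avoiding $z_t$ in every round $t$. Under the uniform prior, the human's action sequence is uniform by symmetry. So revelation equals $\mathrm{KL}(\mathbb P^{g_z}\|\mathbb P^0)$.

Let $u_j$ and $M_j$ be the capability and the divergence when $j$ rounds remain and the goal is still attainable. Then $u_0=1$, $M_0=0$, and a slip has probability $\epsilon_j=1-u_{j+1}/u_j\le1/k$. After a slip, play is uniform. Hence $M_{j+1}=\delta_j+(u_{j+1}/u_j)M_j$, where
$$\delta_j=\ln\big(1+\epsilon_j(e^{\beta u_j}-1)\big)-\beta\epsilon_ju_j=\epsilon_j\big(\chi(u_j)+O(1/k)\big).$$
Therefore
$$M_n=u_n\sum_{j<n}(u_j-u_{j+1})\frac{\chi(u_j)+O(1/k)}{u_ju_{j+1}} .$$
Fix $v\in(0,1)$ and let $n$ be the first index with $u_n\le v$. As $k\to\infty$, this Riemann sum converges to $K(v)$. ∎

### A.3 Analysis of Optimal Designs

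*Proof of Proposition 4.* Let $v=e^\beta/(1+e^\beta)$. We construct a region that contains the pair of capabilities at every node.

*The region.* For $x\in(0,v]$, define $w=w(x)$ by
$$\int_w^{1-v}e^{-\beta u}\frac{du}u=\int_x^ve^{\beta u}\frac{du}u ,$$
and extend continuously by $w(0)=0$. Put $\sigma=e^{\beta(x+w)}$. Then $w(v)=1-v$ and $w'=\sigma w/x$. As $\sigma>1$, the functions $w$, $w/x$ and $w'$ are increasing, and $w'(v)=1$.

The points $(x,1-w(x))$ and their mirror images thus form a concave decreasing curve from $(0,1)$ to $(1,0)$, with slope $-1$ at $(v,v)$. Let $\mathcal R$ be the part of $[0,1]^2$ on or below it. This set is convex, and its points have coordinate sum at most $2v$.

*Two properties of the curve.* We have $w/x\le e^{-\beta}\le1/\sigma$. Hence
$$\beta(x+\sigma w)=\frac{x+\sigma w}{x+w}\ln\sigma\le\frac{2\sigma\ln\sigma}{\sigma+1}<\sigma-1,\tag{6}$$
using $2\ln\sigma<\sigma-1/\sigma$.

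First, put $R(x)=\sigma x/w$. By (6), $x(\ln R)'=\beta(x+\sigma w)+1-\sigma<0$. So $R$ is decreasing and $R(x)\ge R(v)=e^{2\beta}$.

Second,
$$\frac{1-w}{1-x}\le\sigma.\tag{7}$$
To see this, let $\Phi=\ln\big(\sigma(1-x)/(1-w)\big)$, so that $\Phi(v)=0$. Wherever $\Phi\le0$,
$$x\Phi'=\beta(x+\sigma w)+\frac{\sigma w}{1-w}-\frac x{1-x}\le\beta(x+\sigma w)+1-\frac{1-w}{1-x}\le\beta(x+\sigma w)+1-\sigma<0 .$$
A negative value of $\Phi$ would thus persist up to $v$, which is impossible.

*A tilted supporting inequality.* Let $c$ be a point of the curve with positive coordinates, and let $(n_1,n_2)$ be an outer normal there. Its entries are positive. Put $\phi_i(t)=n_i(t-c_i)e^{\beta(t-c_i)}$. We claim that
$$\phi_1(q_1)+\phi_2(q_2)\le0\qquad\text{for all }q\in\mathcal R.\tag{8}$$
By symmetry, take $c=(x,1-w)$ and $(n_1,n_2)=(\sigma w/x,1)$. Write $q=(X,1-W)$ and $S=e^{\beta(X+W)}$. The left side of (8) is a positive multiple of
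$$\Psi(x)=S\Big(\frac Xx-1\Big)+1-\frac W{w(x)},\qquad\text{with}\qquad\Psi'(x)=\frac{WR(x)-SX}{x^2}.$$
There are three cases.

1. The point $q$ lies on the same half of the curve. If $X=0$, then $\Psi=0$. Otherwise $\Psi(X)=0$ and $SX=WR(X)$. Since $R$ is decreasing, $\Psi$ is maximal at $X$.
2. The point $q$ lies on the other half, so $q=(1-\tilde w,\tilde x)$ with $\tilde w=w(\tilde x)$. By (7),
$$\frac{SX}W=\frac{e^{2\beta}(1-\tilde w)}{\sigma(\tilde x)(1-\tilde x)}\le e^{2\beta}\le R(x).$$
So $\Psi$ is nondecreasing. Moreover $\Psi(v)\le0$, by case 1 and the symmetry of (8) at $c=(v,v)$.
3. The point $q$ is dominated by a point $\bar q$ of the curve. Each $\phi_i$ first decreases and then increases on $\mathbb R$, so $\phi_i(q_i)\le\max\{\phi_i(0),\phi_i(\bar q_i)\}$. Also $\phi_i\le\phi_i(1)$ on $[0,1]$. So the sum in (8) is at most its largest value at the curve points $\bar q$, $(0,1)$ and $(1,0)$.

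*Induction.* Leaves give $(0,0)$, $(1,0)$ or $(0,1)$, all in $\mathcal R$. Chance nodes preserve $\mathcal R$ by convexity. Suppose a decision node has all action value pairs $(Q_1,Q_2)$ in $\mathcal R$, but its capability pair $V$ lies outside. Then both $V_i$ are positive, and $c=tV$ lies on the curve for some $t\in(0,1)$. Since $c_i<V_i$, Lemma A(iii) gives $\mathbb E_0\phi_i(Q_i)>0$ for both $i$. This contradicts (8). ∎

*Proof of Proposition 5.* (a) Write $\beta\bar C=\ln\zeta+y$, where we may assume $y>0$. By Proposition 2,
$$E\ge\int_{\ln\zeta}^{\ln\zeta+y}\frac{e^x-\zeta}x\,dx\ge\frac{\zeta(e^y-1-y)}{\ln\zeta+y}\ge\frac{e^y}{1+y}-1 .$$
Since $1+y\le2e^{y/2}$, we get $y\le2\ln(2+2E)$.

(b) The supremum is finite by Proposition 2. Fix $x\ge0$ and $k=\lceil e^x\rceil$. Form a new $\gamma$-design in which the human first chooses one of $k$ copies of the given design, each with its own goals. If $\beta\gamma C^g\ge x$, she picks the right copy with probability at least $1/2$. The new power $I'$ therefore satisfies
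$$e^\epsilon\ge e^{I'-I}\ge e^x(\gamma/2)^\zeta\,\mu\{g:\beta\gamma C^g\ge x\}.$$
With $A=\epsilon+\zeta\ln(2/\gamma)$, it follows that $\beta\gamma\bar C\le\int_0^\infty\min\{1,e^{A-x}\}\,dx=A+1$. ∎

*Proof of Corollary 5.1.* Keeping only the term $t=0$ gives $L\le\rho\eta\xi I_h$ for each human $h$.

Conversely, give each human her own elimination design with power $I>J^*-1$. For $\zeta>1$, this exists by Proposition 2. For $\zeta=1$, it exists by Theorem 1(d) with $N$ large. Precede these designs by $m$ idle steps. At $\gamma=1$, letting $m\to\infty$ gives
$$L\to\rho\eta(\xi I-\ln n)-\rho\ln\frac1{1-\gamma_r}.$$
Fix a large $m$. By continuity, for all $\gamma$ sufficiently close to 1,
$$\sup L\ge\rho\eta\big(\xi(J^*-1)-\ln n\big)-\rho\ln\frac1{1-\gamma_r}.$$
The two bounds give $I_h\ge J^*-E$. From each human's viewpoint the game is a design, so Proposition 5(a) applies. ∎

*Proof of Proposition 6.* Fix $g$, write $C=C^g$ and $\kappa=\chi(\Delta)/\Delta^2$, and take expectations under $\mathbb P^g$. Split $\Lambda=\ln(\mathbb P^g/\mathbb P^0)$ into $\Lambda_1+\Lambda_2$, the contributions of noncritical and critical decisions. Lemma A(iv) gives $\mathbb E[\Lambda_2\mid g]\le\beta m^g$.

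The function $\chi(x)/x^2=\beta^2\int_0^1(1-t)e^{\beta tx}dt$ is increasing. So at noncritical nodes, Lemma A(ii) gives $\mathrm{KL}(\pi\|\pi^0)\le\kappa\operatorname{Var}_\pi Q$. Capability is a martingale ending in $\{0,1\}$, so its conditional variances have expected sum $C(1-C)$. Hence $\mathbb E\Lambda_1\le\kappa C$.

Next, $\mathbb Ee^{-\Lambda_1}=1$, because $e^{-\Lambda_1}\mathbb P^g$ is the law obtained by using $\pi^0$ at noncritical nodes. Jensen's inequality on the failure event gives
$$\mathbb E[\Lambda_1 1_{g^c}]\ge(1-C)\ln(1-C)\ge-C .$$
Thus $\mathbb E[\Lambda_1\mid g]\le\kappa+1$. Since $\mathbb E[e^{-\Lambda}\mid g]=D^g/C$, Jensen's inequality on the success event gives
$$\ln(C/D^g)\le\mathbb E[\Lambda\mid g]\le1+\kappa+\beta m^g .$$
Insert this into (5) and use $C^\zeta\le C$. ∎

### A.4 Further Models of Human Behavior

*Proof of Proposition 7.* At a simultaneous move, put $Q_i=\mathbb E_\pi[Q\mid a_i]$. By independence, the centered $Q_i$ are projections of the centered $Q$ onto orthogonal subspaces. So $\sum_i\operatorname{Var}Q_i\le\operatorname{Var}Q$. Divergences add over the group, and Lemma A(ii) gives $\mathrm{KL}(\pi\|\pi^0)\le\chi(1)\operatorname{Var}Q$. The proof of Proposition 6 now applies with $\Delta=1$ and no critical nodes. It yields $I\le1+\chi(1)=e^\beta-\beta$. ∎

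*Proof of Proposition 8.* Let $V$ be the success probability under flawless play. We show $C\le V^{1-\theta}D^\theta$ at every node by backward induction. This holds at leaves, and Hölder's inequality handles chance nodes.

At a decision node with $V=\max_aQ^*(a)>0$, put $\alpha=1/(1-\theta)$ and $Z=e^{\beta(Q^*-V)}\in[e^{-\beta V},1]$. Then
$$\frac{Q^*}VZ^\alpha=\Big(1+\frac{\ln Z}{\beta V}\Big)Z^\alpha\le1+\alpha(Z-1).$$
Indeed, the inequality holds at both endpoints, and the middle expression has positive second derivative
$$Z^{\alpha-2}\Big(\alpha(\alpha-1)\Big(1+\frac{\ln Z}{\beta V}\Big)+\frac{2\alpha-1}{\beta V}\Big).$$
Bernoulli's inequality now gives $\mathbb E_0[Q^*Z^\alpha]\le V(\mathbb E_0Z)^\alpha$. Let $D_a$ be the default probability after action $a$. By induction and Hölder's inequality,
$$C\le\frac{\mathbb E_0[Z(Q^*)^{1-\theta}D_a^\theta]}{\mathbb E_0Z}\le\frac{(\mathbb E_0[Q^*Z^\alpha])^{1-\theta}D^\theta}{\mathbb E_0Z}\le V^{1-\theta}D^\theta .$$
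The case $V=0$ is trivial. The bound on the mean follows from concavity of $x^\theta$. Elimination gives $\prod_{k<N}(1+\theta/k)^{-1}\ge e^{-\theta H_{N-1}}\ge(eN)^{-\theta}$. ∎

*Proof of Proposition 9.* The first claim is the definition of (B1–2) with uniform $\pi^0$.

Let $\beta_\psi=\infty$. Since $\psi(1)<1$, there is a sequence $d\to0$ along which $\lambda=d^{-1}\ln(\tau/(1-\tau))\to\infty$, where $\tau=\psi(d)$. Fix $\delta\in(0,1/2)$ and take $d<\delta$.

Build a test whose root has label $1-\delta$. A node with label $u\in[d,1-d]$ and depth less than $n$ offers two actions, leading to labels $u+(1-\tau)d$ and $u-\tau d$. At any other labeled node, the test is passed with probability $u$. By backward induction, the labels are the capabilities of a human who wants to pass.

Under the default policy, $e^{\lambda u}$ is a supermartingale, because
$$\tfrac12\big(e^{\lambda(1-\tau)d}+e^{-\lambda\tau d}\big)=\tfrac12\,\tau^{-\tau}(1-\tau)^{-(1-\tau)}\le1 .$$
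So the label exits above $1-d$ with probability at most $e^{-\lambda(\delta-d)}$. For large $n$, it fails to exit with probability at most $d$. The default pass probability is then $p\le2d+e^{-\lambda(\delta-d)}$, which tends to 0. By (4), a queue of $N$ such tests gives each goal capability at least $(1-p)^N(1-\delta)$. Let $d\to0$ and then $\delta\to0$. ∎
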